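# Randomized inexact Newton methods for contractions of Hilbert–Schmidt type in Banach spaces: dimension-free superlinear rates for almost every right-hand side

Claude

*Autonomous unpublished manuscript*

*MSC:* 65J15, 65H10, 65Y20, 28C20

*Keywords:* Inexact Newton method; Banach space; Center-Lipschitz condition; Semilocal convergence; Gaussian measure; Complexity

**Abstract.** Kantorovich-type theorems for inexact Newton methods can control inverses by a center-Lipschitz constant, but their speed still comes from the regularity of the derivative. We ask what speed remains without it. Let $\gamma$ be a centered Gaussian measure on a separable Banach space, and let $G$ be a contraction that is also Lipschitz into the Cameron–Martin space of $\gamma$. No further smoothness is assumed. For $\gamma$-almost every $y$, a randomized inexact Newton method with averaged derivatives solves $x-G(x)=y$ with expected error at most $(C_y/n)^{n/2}$ after $n$ steps. The distribution of $C_y$ is controlled independently of the dimension. A derivative-free variant obtains $N$ binary digits from $O(N/\log N)$ values of $G$. For $\frac12$-contractions of Euclidean $\mathbb R^d$ with $\|G(0)\|\le1$, a standard Gaussian solution and large $N\ge\log d$, the optimal number of evaluations lies between constant multiples of $N/\log(2+N/d)$ and $N/\log(2+N/(d\log^2N))$. Hammerstein equations in $\ell^2$ show that the rate can fail beyond the Hilbert–Schmidt class, for every method that uses a bounded number of local evaluations per step.

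## 1. Introduction

Let $\mathcal F$ map a convex subset of a Banach space $\mathbf X$ into a Banach space. The inexact Newton method [7] seeks a zero of $\mathcal F$ by the iteration

$$x_{n+1}=x_n+w_n,\qquad \mathcal F'(x_n)w_n=-\mathcal F(x_n)+z_n .\tag{1.1}$$

A semilocal analysis derives convergence and error bounds from data near $x_0$. Write $\Gamma=\mathcal F'(x_0)^{-1}$. The usual conditions are

- $\mathcal C_1$: $\|\Gamma\mathcal F(x_0)\|\le a$;
- $\mathcal C_2$: $\|\Gamma(\mathcal F'(x)-\mathcal F'(x'))\|\le\mathcal L\|x-x'\|$;
- $\mathcal C_3$: $\|\Gamma z_n\|\le\eta_n\|\Gamma\mathcal F(x_n)\|^{1+\phi}$.

Criteria of this kind are due to Guo [11], Shen and Li [22], and Ferreira and Svaiter [9]. Argyros and Khattri [1] weakened those of [22] by bounding the inverses through the center-Lipschitz condition

- $\mathcal C_2'$: $\|\Gamma(\mathcal F'(x)-\mathcal F'(x_0))\|\le\mathcal L_0\|x-x_0\|$.

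The constant $\mathcal L$ remains in their criteria and in their error bounds.

Existence does not need $\mathcal L$. If $2\mathcal L_0a<1$, the modified Newton map is a contraction of a ball. What is lost with $\mathcal L$ is the speed. The known a priori estimates under $\mathcal C_2'$ alone are linear [12], and the standard superlinear results use a modulus of continuity of $\mathcal F'$ [15] or semismoothness [20]. Rates of the form $(C/n)^{n/2}$ are known for Broyden's method, again under a Lipschitz condition on the Jacobian [17]; see [10] for Broyden-like methods in Hilbert space. Jang and Ryu [14] showed that, in unrestricted dimension, deterministic methods using derivatives of any fixed order cannot improve the worst-case rate of the contraction iteration.

We show that a universal superlinear rate survives for typical right-hand sides, even in infinite dimensions. Let $\mathbf X$ be a real separable Banach space with a centered Gaussian measure $\gamma$, and let $(H,|\cdot|)$ be its Cameron–Martin space. We scale the norm of $\mathbf X$ so that $\|v\|\le|v|$ on $H$. Consider

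$$x-G(x)=y,\tag{1.2}$$

where $G:\mathbf X\to H$ satisfies, for all $x,x'\in\mathbf X$,

- $\mathcal G_1$: $\|G(x)-G(x')\|\le q\|x-x'\|$, with $q<1$;
- $\mathcal G_2$: $|G(x)-G(x')|\le M\|x-x'\|$.

We refer to these conditions as (**G**). The second is a smoothing property of Hilbert–Schmidt type, common for integral operators. It says nothing about continuity of the derivative. We prove the following.

1. Under (**G**), for $\gamma$-almost every $y$, a randomized version of (1.1) with averaged derivatives and square-summable forcing terms has expected error at most $(C_y/n)^{n/2}$. No constant involves the dimension (Theorem 3.1).
2. Under (**G**), for $\gamma$-almost every $y$, a derivative-free method almost surely reaches accuracy $2^{-N}$ with at most $(6+o(1))N/\log_2N$ values of $G$ (Theorem 3.2).
3. Both rates hold under $\mathcal C_2'$, the smoothing property and the criterion $2\mathcal L_0a<1$ (Corollary 3.3).
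4. For contractions of Euclidean $\mathbb R^d$ with a Gaussian solution, acceleration begins when the number $N$ of digits passes $d$, up to a logarithmic factor. We find the exact order of the complexity outside the range $d<N<d\log^3N$, for large $N\ge\log d$ (Theorem 4.2).
5. Without $\mathcal G_2$, every method using a bounded number of local evaluations per step can be held to a linear rate in $\ell^2$, whatever the distribution of $y$. Compactness does not restore the exponent $1/2$ (Theorem 4.3).

Several ingredients are borrowed. Square summability of the deviations of a Lipschitz map from affine maps is Dorronsoro's theorem [8]. Hytönen and Naor [13] proved it by heat flow, and Lemma 2.2 is a Gaussian analogue. Lemma 2.4 is a variant of the theorems of Ramer [21] and Kusuoka [16]. Smoothed Jacobians appear in [5], Gaussian differences in [19], and the analysis of randomly perturbed data in [23,6]. Algorithm 2 combines a Broyden-type update [3], the loss estimate of [4] and the dyadic decomposition of Rademacher and Menshov. Local oracles and chain constructions go back to [18].

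Section 2 constructs the sequence that majorizes the linearization errors. Section 3 contains the convergence analysis, Section 4 the lower bounds, and Section 5 an example.

## 2. A majorizing sequence and its summability

Throughout, $\xi$ has law $\gamma$. In Sections 2 and 3 we assume (**G**), and $C$ denotes constants depending only on $q$ and $M$. We use the following standard facts [2].

- The embedding $H\subset\mathbf X$ is compact. The space $H$ has an orthonormal basis $(e_i)$ whose coordinate functionals $\langle e_i,\cdot\rangle$ extend continuously to $\mathbf X$. With $P_mx=\sum_{i\le m}\langle e_i,x\rangle e_i$, the vectors $P_m\xi$ and $\xi-P_m\xi$ are independent.
- For $v\in H$, the variable $\langle v,\xi\rangle$ is centered normal with variance $|v|^2$. For a Hilbert–Schmidt operator $J$ on $H$, the series $J\xi=\sum\langle e_i,\xi\rangle Je_i$ converges almost surely, and $\mathbb E|J\xi|^2=\|J\|_{HS}^2$.
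- (Cameron–Martin) $\mathbb E\,\Phi(\xi+v)=\mathbb E[\Phi(\xi)D_v]$, where $D_v=\exp(\langle v,\xi\rangle-|v|^2/2)$.
- A Lipschitz map $G:\mathbf X\to H$ has a derivative $\nabla G$ along $H$ almost everywhere. Suppose $\|\nabla G\|_{HS}\in L^2(\gamma)$, and let $G=\sum G_m$ be the Wiener chaos expansion. Then $\nabla G=\sum\nabla G_m$, where $\nabla G_m$ lies in the chaos of order $m-1$ and has squared $L^2$ norm $m\|G_m\|_{L^2}^2$.
- (Mehler) If $\rho^2+\sigma^2=1$, the map $\Phi\mapsto\mathbb E\,\Phi(\rho\,\cdot+\sigma\xi)$ multiplies the chaos of order $m$ by $\rho^m$.

By $\mathcal G_2$ and Jensen's inequality, $\sum_{i\le m}|\nabla G\,e_i|^2=\mathbb E|\nabla G\,P_m\xi|^2\le M^2\,\mathbb E\|\xi\|^2$. Hence

$$h^2:=1+\int\|\nabla G\|_{HS}^2\,d\gamma\le1+M^2\,\mathbb E\|\xi\|^2<\infty.\tag{2.1}$$

Let $x^*\in y+H$ be the solution of (1.2). Put

$$r(x)=x-G(x)-y,\qquad Tx=y+G(x),\qquad\kappa=1+\frac M{1-q}.$$

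An application of $T$ is called a *modified Newton step*.

For $0<\sigma\le1$ let $\rho=\sqrt{1-\sigma^2}$. The *averaged derivative* $J_\sigma(x)$ is the derivative along $H$ of $z\mapsto\mathbb E\,G(z+\sigma\xi)$ at $z=\rho x$. By the Cameron–Martin formula it exists for every $x$, and

$$J_\sigma(x)w=\sigma^{-1}\,\mathbb E\big[G(\rho x+\sigma\xi)\langle w,\xi\rangle\big].\tag{2.2}$$

Thus $\sigma J_\sigma(x)\xi$ is the first chaos component of $\xi\mapsto G(\rho x+\sigma\xi)$. For almost every $x$ we have $J_\sigma(x)=\mathbb E\,\nabla G(\rho x+\sigma\xi)$.

**Lemma 2.1.** *For $x\in y+H$ and $j\ge1$,*

$$\kappa^{-1}|r(x)|\le|x-x^*|\le\kappa|r(x)|,\qquad|T^jx-x^*|\le Mq^{j-1}|x-x^*|.$$

*Every $I-J_\sigma(x)$ is invertible on $H$. Both it and its inverse have norm at most $\kappa$.*

**Proof.** Let $u=x-x^*$. Then $r(x)=u-(G(x)-G(x^*))$, so $|r(x)|\le(1+M)|u|$ and $\|u\|\le|r(x)|/(1-q)$. Therefore $|u|\le|r(x)|+M\|u\|\le\kappa|r(x)|$. The bound on $T^jx$ follows by using $\mathcal G_2$ once and $\mathcal G_1$ $j-1$ times.

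Averaging preserves (**G**), so $J=J_\sigma(x)$ satisfies $|J^jw|\le Mq^{j-1}|w|$. Summing the Neumann series finishes the proof. $\square$

In particular, at most $C$ modified Newton steps halve $|r|$. Now define

$$\Psi_{\sigma,x}(\xi)=G(\rho x+\sigma\xi)-G(x)-\sigma J_\sigma(x)\xi,$$

$$b_\sigma(x)=\sigma+\sigma^{-1}\big(\mathbb E|\Psi_{\sigma,x}(\xi)|^2\big)^{1/2},\qquad S(x)=\sum_{k\ge0}b_{2^{-k}}(x)^2 .$$

The sequence $b_{2^{-k}}(x^*)$ takes the place of the Lipschitz bound $\mathcal L2^{-k}$.

**Lemma 2.2.** *We have $\int S\,d\gamma\le12h^2$ and $\int\|J_\sigma\|_{HS}^2\,d\gamma\le h^2$. For every decreasing sequence $(\sigma_i)$ in $(0,1]$,*

$$\sum_i\int\|J_{\sigma_{i+1}}-J_{\sigma_i}\|_{HS}^2\,d\gamma\le h^2.\tag{2.3}$$

**Proof.** Mehler's formula gives $J_\sigma=\sum_{m\ge1}\rho^{m-1}\nabla G_m$, and the second assertion follows. The left side of (2.3) equals

$$\sum_mm\|G_m\|_{L^2}^2\sum_i(\rho_{i+1}^{m-1}-\rho_i^{m-1})^2.$$

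Each inner sum is at most $1$, which proves (2.3).

For fixed $x$, the function $\Psi_{\sigma,x}$ has mean $\mathbb E\,G(\rho x+\sigma\xi)-G(x)$ and no first chaos component. Its higher components are those of $G(\rho x+\sigma\xi)$. Since $\rho x+\sigma\xi$ has law $\gamma$ when $x$ does,

$$\int\mathbb E|\Psi_{\sigma,x}|^2\,d\gamma(x)=\sum_{m\ge1}\|G_m\|_{L^2}^2\Big[(1-\rho^m)^2+\big(1-\rho^{2m}-m\sigma^2\rho^{2m-2}\big)\Big].$$

Here $1-\rho^m\le m\sigma^2$. The second term in brackets is the probability that a binomial variable with parameters $m,\sigma^2$ is at least $2$. So the bracket is at most $2\min(1,m^2\sigma^4)$. Finally,

$$\sum_{k\ge0}\min(4^k,m^24^{-k})\le\tfrac83m.$$

Consequently $\int S\,d\gamma\le\frac83+\frac{32}3(h^2-1)\le12h^2$. $\square$

Lemma 2.2 concerns typical points, and an iterate need not be one. We therefore replace $r(x)$ by

$$f_\sigma(x,\xi)=x-y-\tfrac12\big[G(\rho x+\sigma\xi)+G(\rho x-\sigma\xi)\big].$$

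In infinite dimensions the perturbation $\sigma\xi$ has infinite $H$-norm. Its linear effect cancels in this average, and the next lemma bounds what remains.

**Lemma 2.3.** *Let $x=x^*+u$, where $|u|\le\sigma/\lambda$ and $\lambda\ge1$. Write $J=J_\sigma(x^*)$, $b=b_\sigma(x^*)$ and $\nu=f_\sigma(x,\xi)-(I-J)u$. Then*

$$\mathbb E|\nu|\le C\sigma b,\qquad\|J_\sigma(x)-J\|_{H\to H}\le Cb,\tag{2.4}$$

$$\mathbb E\min(|\nu|,\sigma)^2\le C\sigma^2\big(b^2+\exp(-\lambda^2/4)\big).\tag{2.5}$$

**Proof.** Put $v=\rho u/\sigma$ and $\Psi=\Psi_{\sigma,x^*}$. Then $|v|\le1/\lambda$ and

$$G(\rho x\pm\sigma\xi)=G(x^*)\pm\sigma J\xi+\rho Ju+\Psi(\pm\xi+v).\tag{2.6}$$

Hence

$$\nu=(1-\rho)Ju-\tfrac12\big[\Psi(\xi+v)+\Psi(-\xi+v)\big].$$

The first term has norm at most $M\sigma^3\le M\sigma b$. The second and fourth moments of $D_v$ are bounded by absolute constants, so $\mathbb E|\Psi(\pm\xi+v)|=\mathbb E[|\Psi|D_v]\le C\sigma b$. By (2.2) and (2.6),

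$$(J_\sigma(x)-J)w=\sigma^{-1}\,\mathbb E\big[\Psi(\xi)\big(\langle w,\xi\rangle-\langle w,v\rangle\big)D_v\big].$$

The Cauchy–Schwarz inequality now gives (2.4).

If $0\le\Phi\le1$, splitting according to whether $\langle v,\xi\rangle\le1$ gives

$$\mathbb E[\Phi D_v]\le3\,\mathbb E\Phi+C\,\mathbb P(\langle v,\xi\rangle>1)^{1/2}\le3\,\mathbb E\Phi+C\exp(-\lambda^2/4).$$

Taking $\Phi=\min(|\Psi|/\sigma,1)^2$ proves (2.5). $\square$

The last lemma passes from typical solutions to typical right-hand sides.

**Lemma 2.4.** *Let $\mu$ be the law of $x^*$ when $y$ has law $\gamma$. Its relative entropy satisfies*

$$\operatorname{Ent}(\mu\,|\,\gamma)\le C\big(|G(0)|^2+\mathbb E\|\xi\|^2\big).$$

*In particular $\mu\ll\gamma$.*

**Proof.** By compactness, $\|I-P_m\|_{H\to\mathbf X}\to0$. So for large $m$ the map $P_mG$ is a contraction of $\mathbf X$ with constant $q'=(1+q)/2$. Let $x^{(m)}=y+u$ solve $x=y+P_mG(x)$. Then $x^{(m)}\to x^*$ for each $y$, and $|u|\le C(|G(0)|+\|y\|)$.

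Condition on $y-P_my$. The vector $s=P_my$ is standard Gaussian in $P_mH$, and $s\mapsto s+u(s)$ is a bi-Lipschitz bijection of $P_mH$. Almost everywhere $I+u'=(I-D)^{-1}$, where $D$ is the derivative of $P_mG$ along $P_mH$ at $x^{(m)}$. Change variables and use $\mathbb E\langle s,u\rangle=\mathbb E\operatorname{tr}u'$. The relative entropy of the law of $x^{(m)}$ is then

$$\mathbb E\Big[\tfrac12|u|^2+\operatorname{tr}u'-\log|\det(I+u')|\Big]=\mathbb E\Big[\tfrac12|u|^2+\sum_z\operatorname{Re}\Big(\frac z{1-z}+\log(1-z)\Big)\Big],$$

where $z$ runs over the eigenvalues of $D$. Since $|z|\le q'$, the sum is at most $C\sum|z|^2\le C\|D\|_{HS}^2$. As in (2.1), $\|D\|_{HS}^2\le M^2\,\mathbb E\|\xi\|^2$. Relative entropy is lower semicontinuous under weak convergence, and the lemma follows. $\square$

## 3. Semilocal convergence

The samples $\xi_0,\xi_1,\dots$ below have law $\gamma$. Each is independent of $y$ and of everything chosen before it. Admissible starting points are obtained from $y$ by modified Newton steps.

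---

**Algorithm 1** (inexact Newton method with averaging). Start from $x_0\in y+H$ with $\kappa|r(x_0)|\le1$. If $r(x_n)=0$, keep $x_n$ from then on. Otherwise:

1. Let $\sigma_n$ be the least power of two with $\sigma_n\ge\kappa|r(x_n)|$.
2. Find $w_n\in H$ such that
$$(I-J_{\sigma_n}(x_n))w_n=-f_{\sigma_n}(x_n,\xi_n)+z_n,\qquad|z_n|\le\eta_n|r(x_n)|^{1+\phi}.$$
3. If $|r(x_n+w_n)|\le\frac12|r(x_n)|$, set $x_{n+1}=x_n+w_n$. Otherwise obtain $x_{n+1}$ from $x_n$ by modified Newton steps that halve $|r|$.

---

**Theorem 3.1.** *Suppose that (**G**) holds, $\phi\ge0$, and $Z=\sum_n\eta_n^24^{-\phi n}<\infty$. For every $y$, Algorithm 1 is well defined, converges to $x^*$, and satisfies*

$$\mathbb E|x_n-x^*|\le\Big(\frac{C\,(S(x^*)+Z)}n\Big)^{n/2},\qquad n\ge1.\tag{3.1}$$

*The number $S(x^*)$ is finite for $\gamma$-almost every $y$. Outside a set of right-hand sides of $\gamma$-measure at most $\varepsilon$, it is bounded in terms of $\varepsilon,q,M,|G(0)|$ and $\mathbb E\|\xi\|^2$ alone.*

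**Proof.** Lemma 2.1 shows that the steps are well defined. The residual is at least halved at each step. Hence $|r(x_n)|\le2^{-n}$, and the $\sigma_n$ are distinct.

Let $u=x_n-x^*$, so that $|u|\le\sigma_n<2\kappa|r(x_n)|$. In the notation of Lemma 2.3,

$$(I-J_{\sigma_n}(x_n))(u+w_n)=(J-J_{\sigma_n}(x_n))u-\nu+z_n .$$

In both cases of step 3 we have $|r(x_{n+1})|\le|r(x_n+w_n)|$. Lemma 2.1 and (2.4) therefore give

$$\mathbb E\big[\,|r(x_{n+1})|\ \big|\ \text{past}\big]\le a_n|r(x_n)|,\qquad a_n=C\big(b_{\sigma_n}(x^*)+\eta_n2^{-\phi n}\big).$$

The number $a_n>0$ is determined before $\xi_n$ is drawn. So $|r(x_n)|/(a_0\cdots a_{n-1})$, read as $0$ once the residual vanishes, is a supermartingale. Because the $\sigma_j$ are distinct, the arithmetic–geometric mean inequality gives

$$a_0\cdots a_{n-1}\le\Big(\frac1n\sum_{j<n}a_j^2\Big)^{n/2}\le\Big(\frac{C(S(x^*)+Z)}n\Big)^{n/2}.$$

This proves (3.1).

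Let $A=\{S>t\}$. Lemma 2.2 gives $\gamma(A)\le12h^2/t$. The remaining assertions follow from (2.1), Lemma 2.4 and the entropy inequality $\mu(A)\log(1/\gamma(A))\le\operatorname{Ent}(\mu\,|\,\gamma)+\log2$. $\square$

The operator $J_\sigma$ is nonlocal information about $G$. The next method learns it from values of $G$. We write $(a\otimes f)w=\langle f,w\rangle a$.

---

**Algorithm 2** (derivative-free version). Fix integers $k\ge0$ and $p,n,\lambda\ge1$ with $n\le2^{\lambda-1}$. Put

$$\sigma_i=2^{-k-ip},\qquad\delta_i=\sigma_i/\lambda,\qquad\tau=2^{-p}/(8\kappa^2).$$

Start from $x_0\in y+H$ with $\kappa|r(x_0)|\le\delta_0$. For $i=0,\dots,n-1$:

1. For each $l\in\{0,\dots,\lambda-1\}$ such that $2^l$ divides $i$, set $B_l=0$. Let $B=\sum_lB_l$.
2. Compute $f=f_{\sigma_i}(x_i,\xi_i)$ and $x'=x_i-f-Bf$.
3. If $\kappa|r(x')|\le\delta_{i+1}$, set $x_{i+1}=x'$.
4. Otherwise the step *fails*. Take modified Newton steps from $x_i$ until $\kappa|r|\le\tau\delta_i$, and call the result $x_{i+1}$. If $|f|\le2\kappa\delta_i$, add $\dfrac{(x'-x_{i+1})\otimes f}{\lambda(2\kappa\delta_i)^2}$ to every $B_l$.

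---

A *stage* is a batch of evaluations whose points are chosen simultaneously.

**Theorem 3.2.** *Suppose that (**G**) holds.*

*(i) Algorithm 2 ends with $|x_n-x^*|\le\kappa|r(x_n)|\le2^{-k-np}/\lambda$. It uses at most $3n+W$ values of $G$, in at most $n+1+W$ stages of at most three values each. If $x^*$ has law $\gamma$ and $y=x^*-G(x^*)$, then*

$$\mathbb EW\le Cp\,4^p\lambda^2h^2.\tag{3.2}$$

*(ii) Successive runs of Algorithm 2 form a method which, for $\gamma$-almost every $y$, almost surely reaches accuracy $2^{-N}$ within $(2+o(1))N/\log_2N$ such stages as $N\to\infty$.*

**Proof.** By induction, $|x_i-x^*|\le\kappa|r(x_i)|\le\delta_i$. The test point $x'$ can be evaluated together with the two points needed next if the test succeeds. So a successful step costs one stage of three values. By Lemma 2.1, a failure costs at most $Cp$ further values. It remains to count the failures.

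*The comparison operators.* Let $J_i=J_{\sigma_i}(x^*)$ and $A_i=(I-J_i)^{-1}-I$. Then

$$\|A_0\|_{HS}\le\kappa\|J_0\|_{HS},\qquad\|A_i-A_j\|_{HS}\le\kappa^2\|J_i-J_j\|_{HS}.$$

With $[i]_l=2^l\lfloor i/2^l\rfloor$, put $E_l=A_{[i]_l}-A_{[i]_{l+1}}$ for $l\le\lambda-2$, and $E_{\lambda-1}=A_0$. Then $\sum_lE_l=A_i$, and $E_l$ changes only when $B_l$ is reset.

Consider the potential $Q=\sum_l\|B_l-E_l\|_{HS}^2$. Its initial value and all increases caused by resets add up to at most

$$V=\|A_0\|_{HS}^2+\sum_{l\le\lambda-2}\ \sum_{0<i<n,\ 2^l\mid i}\|A_i-A_{i-2^l}\|_{HS}^2 .$$

Applying (2.3) for each $l$ gives $\mathbb EV\le\kappa^4\lambda h^2$.

*One failure.* Let $\nu_i=f-(I-J_i)(x_i-x^*)$ and $\zeta_i=\min(1,|\nu_i|/\delta_i)^2$. At a failure, the vector $a=x'-x_{i+1}$ satisfies

$$a=(A_i-B)f+g,\qquad g=-(I+A_i)\nu_i-(x_{i+1}-x^*),\qquad|g|\le\kappa|\nu_i|+\tau\delta_i .$$

Also $|x'-x^*|>\delta_{i+1}/\kappa^2=8\tau\delta_i$, so $|a|\ge7\tau\delta_i$. If the update is made, then $|f|\le2\kappa\delta_i$, and $Q$ changes by at most

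$$\frac{2\langle(B-A_i)f,a\rangle+|a|^2}{\lambda(2\kappa\delta_i)^2}=\frac{|g|^2-|a-g|^2}{\lambda(2\kappa\delta_i)^2}.$$

There are two cases.

- Suppose $\kappa|\nu_i|\le\tau\delta_i$. Then $|f|\le2\kappa\delta_i$, so the update is made. Since $|g|\le2\tau\delta_i$ and $|a-g|\ge5\tau\delta_i$, the potential falls by at least $5\tau^2/(\kappa^2\lambda)$.
- Suppose $\kappa|\nu_i|>\tau\delta_i$. Then $\zeta_i\ge\tau^2/\kappa^2$. If the update is made, then $|\nu_i|\le3\kappa\delta_i$ and $|g|\le2\kappa|\nu_i|$. So the potential rises by at most $9\kappa^2\zeta_i/\lambda$.

*Summation.* Since $Q\ge0$, the number of failures is at most $C4^p(\lambda V+\sum_i\zeta_i)$. By (2.5) and Lemma 2.2,

$$\mathbb E\sum_i\zeta_i\le C\lambda^2\big(h^2+2^\lambda\exp(-\lambda^2/4)\big)\le C\lambda^2h^2 .$$

This proves (3.2).

For (ii), make one run for each sufficiently large $j$, with

$$\lambda=j+1,\qquad p=\lfloor j/2-3\log_2j\rfloor,\qquad n=\lceil2^j/p\rceil .$$

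Each run starts at the scale $k$ where the previous one ended, after at most $C$ modified Newton steps. If $x^*$ has law $\gamma$, then (3.2) gives $\mathbb EW_j\le Ch^22^jj^{-3}$. Hence $\sum_jj2^{-j}W_j<\infty$, and $W_j=o(2^j/j)$ almost surely. By Lemma 2.4, the same holds for $\gamma$-almost every $y$.

Run $j$ gains $(1+o(1))2^j$ digits, at $(\frac12+o(1))j$ digits per step. Summing the stages used up to the $N$th digit gives the assertion. $\square$

We now return to the conditions of [1].

**Corollary 3.3.** *Let $\mathcal F$ be continuously differentiable and satisfy $\mathcal C_2'$ on the open ball with center $x_0$ and radius $1/\mathcal L_0$. Suppose that on this ball $\Gamma(\mathcal F'(x)-\mathcal F'(x_0))$ maps $\mathbf X$ into $H$ with norm at most $M$. If*

$$2\mathcal L_0a<1,\qquad a=\|\Gamma\mathcal F(x_0)-y\|,$$

*then $\Gamma\mathcal F(x)=y$ has a solution $x^*$ within $t^*=(1-\sqrt{1-2\mathcal L_0a})/\mathcal L_0$ of $x_0$. For $\gamma$-almost every such $y$, after finitely many modified Newton steps and the cutoff (3.3), the two methods converge to $x^*$ at the rates of Theorems 3.1 and 3.2(ii).*

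**Proof.** Put $G(x)=x-x_0-\Gamma(\mathcal F(x)-\mathcal F(x_0))$ and $\bar x=x_0-\Gamma\mathcal F(x_0)$. The equation reads $x=\bar x+y+G(x)$. Closed balls of $H$ are convex and closed in $\mathbf X$, so integrating $G'$ shows that $G$ is $M$-Lipschitz into $H$. Also $\|G(x)\|\le\mathcal L_0\|x-x_0\|^2/2$. Hence the right side maps the closed ball of radius $t^*$ into itself, with Lipschitz constant $\mathcal L_0t^*<1$. This gives $x^*$.

Choose rational $t,\varepsilon>0$ such that $q=(1+\varepsilon)\mathcal L_0(t^*+2t)<1$. By modified Newton steps, find a point $\hat x$ of a fixed countable dense set with $\|\hat x-x^*\|\le t\exp(-1/\varepsilon)$. Define

$$\tilde G(x)=G(\hat x)+\chi(\|x-\hat x\|)\,(G(x)-G(\hat x)),\qquad\chi(s)=\min\big(1,\varepsilon\log^+(t/s)\big).\tag{3.3}$$

For $s'\le s$ we have $s'|\chi(s)-\chi(s')|\le\varepsilon(s-s')$. So $\tilde G$ satisfies (**G**) on all of $\mathbf X$, with constants $q$ and $(1+\varepsilon)M$. Moreover $\tilde G(x^*)=G(x^*)$. Only countably many maps $\tilde G(\bar x+\cdot)$ arise, and the two theorems apply to each. $\square$

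**Remark 3.4.** The constant $\mathcal L$ appears neither in the criterion nor in the rate. The constant in the criterion cannot be improved, because $a-t+\mathcal L_0t^2/2$ has no zero when $2\mathcal L_0a>1$. For a prescribed right-hand side, such as $y=0$, we claim only the linear rate guaranteed by the safeguards.

## 4. Lower bounds

In this section the space is Euclidean $\mathbb R^d$, or $\ell^2$ when $d=\infty$. A *method* knows $y$, may be randomized, and chooses at most $P$ points in each stage. At each point $z$ it receives *local information*: an answer that is the same for any two maps that agree near $z$. Values and derivatives of every order are examples. All rules are assumed measurable.

Fix $\delta\in(0,1)$ and $\beta\in(0,\frac1{32}]$, and let $R=\lceil20P\,8^{1/\delta}/\beta\rceil$. If $d<\infty$, coordinates are indexed modulo $d$ and all weights $s_j$ equal $1$. If $d=\infty$, coordinates are indexed by the positive integers and the weights $s_j\in(0,1]$ are arbitrary. Put $\ell_1=1/R$ and $\ell_{j+1}=s_j\ell_j/R$.

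Let $\omega_{j,i}$, for $j\ge1$ and $i\in\mathbb Z$, be independent and uniform on $[-1,1]$. The *hats of level $j$* are

$$\psi_{j,i}(t)=\tfrac12\beta\ell_j\,\omega_{j,i}\,(1-|t/\ell_j-i|)_+ .$$

Any sum of distinct hats of level $j$ is bounded by $\beta\ell_j/2$ and has slopes bounded by $\beta$.

Set $\varphi_j=0$ for $j\le0$, including $j=-\infty$. Call $\psi_{j,i}$ *active* if $|\varphi_{j-d}'|\le\frac18-\beta$ almost everywhere on its support. Let $g_j$ be the sum of the active hats of level $j$, and let $\varphi_j=\varphi_{j-d}+g_j$. By induction $|\varphi_j'|\le\frac18$. Define

$$G^0(x)=\sum_l\tfrac14s_lx_le_{l+1},\qquad G^j(x)=G^{j-1}(x)+s_jg_j(x_j)e_{j+1},\qquad G=\lim_jG^j .$$

In each of these maps, coordinate $l+1$ is a function of $x_l$ with slopes in $[s_l/8,3s_l/8]$. So each is a $\frac38$-contraction, and $\|G(0)\|\le1$.

Let $x^j$ solve $x=y+G^j(x)$. Then $\|x^j-x^{j-1}\|\le\frac45\beta\ell_j$, and consequently

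$$\|x^k-x^{j-1}\|\le\beta\ell_j\quad(k\ge j),\qquad\|x^*-x^{j-1}\|\le\beta\ell_j.\tag{4.1}$$

Let $t_j$ be coordinate $j$ of $x^{j-1}$. It depends only on $y$ and the levels below $j$. Put $I_j=[t_j-2\ell_j,t_j+2\ell_j]$.

Finally, let $\bar\varphi_j$ be the sum of all hats, active or not, of levels $j,j-d,j-2d,\dots$. Let $\Omega_k$ be the event that $|\bar\varphi_j'|\le\frac1{16}$ almost everywhere on $I_j$ for all $j<k$. For given $y$, it depends only on the levels below $k$.

**Lemma 4.1.** *Fix $y$ and a method with $n$ stages, where $n+1\le(1-\delta)K$. The probability that $\Omega_K$ holds and the output is within $\ell_K$ of $x^*$ is at most $2^{-K}$.*

**Proof.** By conditioning, we may take the method to be deterministic. Say that $z$ *hits level $j$* if $|z_j-t_j|\le4\ell_j$. Let $\omega_j^*$ be the coefficient of the level $j$ hat whose center is nearest to $t_j$. Given all other coefficients, it is uniform on $[-1,1]$.

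*Locality.* The restriction of $\varphi_j$ to $[t-2\ell_j,t+2\ell_j]$ is determined by the $\omega_{l,i}$ with $l=j,j-d,\dots$ and $|i\ell_l-t|\le3\ell_l$. This follows by induction, since the relevant hats of level $j$ are supported within $4\ell_j\le2\ell_{j-d}$ of $t$. So changing $\omega_{j,i}$ alters $G$ only on the closed slab $|z_j-i\ell_j|\le3\ell_j$. Hence the answer at a point that does not hit level $j$ does not depend on $\omega_j^*$.

*Sensitivity.* Let $k>j$. Let $\omega,\omega'\in\Omega_k$ differ only in $\omega_j^*$, which is larger by $\Delta>0$ for $\omega'$. Take the intervals $I_l$ belonging to $\omega'$.

For both families, every hat of level $l<k$ whose support meets $I_l$ is active. This is clear if $l\le d$. Otherwise, by (4.1), the support lies in $I_{l-d}$. There $\varphi_{l-d}=\bar\varphi_{l-d}$ by induction, and the slope is at most $\frac1{16}+\beta\le\frac18-\beta$ in absolute value.

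Let $x$ and $x'$ be the two values of $x^{k-1}$. By (4.1), $|x'_l-t_l(\omega')|\le\beta\ell_l$ for $l<k$. So the two maps $G^{k-1}$ differ at $x'$ by $we_{j+1}$, where

$$w\ge\tfrac12\Delta\beta s_j\ell_j(\tfrac12-\beta)\ge\tfrac15\Delta\beta s_j\ell_j .$$

Thus $x'-x=D(x'-x)+we_{j+1}$, where $De_l=c_le_{l+1}$ and $s_l/8\le c_l\le3/8$. All terms of the Neumann series are nonnegative, so

$$t_k(\omega')-t_k(\omega)\ge w\prod_{j<l<k}\frac{s_l}8\ge\frac85\,\Delta\beta\,\ell_k\Big(\frac R8\Big)^{k-j}.$$

Therefore the values of $\omega_j^*$ for which $\Omega_k$ holds and a given point hits level $k$ lie in an interval of length $(5/\beta)(8/R)^{k-j}$. For $P$ given points, the conditional probability that this happens for one of them is at most $\vartheta^{k-j}$, where

$$\vartheta=\frac{20P}{\beta R}\le8^{-1/\delta}.$$

*Counting.* Treat the output as stage $n+1$. If it is within $\ell_K$ of $x^*$, it hits level $K$. In that case the highest level up to $K$ hit so far increases at certain stages $n_1<\dots<n_v\le n+1$, to values $j_1<\dots<j_v=K$. There are at most $4^K$ such patterns.

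Fix a pattern and put $j_0=0$. Let $\mathcal E_i$ be the event that $\Omega_{j_i}$ holds, level $j_{i-1}+1$ is not hit before stage $n_i$, and level $j_i$ is hit at stage $n_i$.

Let $j=j_{i-1}+1$. Consider the event that $\mathcal E_1,\dots,\mathcal E_{i-1}$ hold and level $j$ is not hit before stage $n_i$. By locality, this event is unaffected by changes of $\omega_j^*$, and on it so are the points of stage $n_i$. The sensitivity estimate gives

$$\mathbb P(\mathcal E_1\cap\dots\cap\mathcal E_i)\le\vartheta^{\,j_i-j_{i-1}-1}\,\mathbb P(\mathcal E_1\cap\dots\cap\mathcal E_{i-1}),$$

the case $j_i=j$ being trivial. Each pattern therefore has probability at most $\vartheta^{K-v}\le\vartheta^{\delta K}\le8^{-K}$. Summing over the patterns proves the lemma. $\square$

Let $x^*$ be standard Gaussian in $\mathbb R^d$, and let $y=x^*-G(x^*)$. Denote by $\operatorname{comp}_P(d,N)$ the least $n$ for which some method with $n$ stages returns a point within $2^{-N}$ of $x^*$ with probability at least $\frac12$, for every $\frac12$-contraction $G$ with $\|G(0)\|\le1$.

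**Theorem 4.2.** *(i) There are absolute constants $c,C,N_0>0$ such that, for all $d\ge1$ and $N\ge\max(N_0,\log d)$,*

$$\frac{cN}{\log(2+N/d)}\le\operatorname{comp}_1(d,N)\le\frac{CN}{\log\big(2+N/(d\log^2N)\big)}.$$

*The two bounds have the same order if $N\le d$ or $N\ge d\log^3N$.*

*(ii) Fix $P\ge3$. If $N\to\infty$ and $\log(N/d)/\log\log N\to\infty$, then*

$$\operatorname{comp}_P(d,N)=(2+o(1))\frac N{\log_2(N/d)}.$$

*The upper bounds use values of $G$ only.*

**Proof.** *Upper bounds.* Here $\mathbf X=H=\mathbb R^d$, $q=M=\frac12$ and $h^2\le2d$. Put $U=N/(d\log^2N)$. If $U<16$, then $O(N+\log d)=O(N)$ modified Newton steps suffice.

Otherwise use Algorithm 2 with $k=0$, $n=\lceil N/p\rceil$ and $\lambda=\lceil\log_2N\rceil+1$. Reaching a starting point costs $O(\log(dN))$ values on average. By (3.2) and Markov's inequality, the start and the failures together cost at most $Cp4^pN/U$, with probability at least $\frac12$.

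For (i), take the largest $p$ with $16^p\le U$. This cost is then at most $CN/p$. For (ii), take the largest $p$ with $p^34^p\le U$. The cost is then at most $CN/p^2$, and $p\sim\frac12\log_2(N/d)$.

*Lower bounds.* Draw the random map $G$ independently of $x^*$. Since $y$ now depends on $\omega$, we first bound its density. We have

$$z:=(I-G^0)^{-1}y=x^*-u(x^*),\qquad u=(I-G^0)^{-1}(G-G^0).$$

Here $|u_l|\le a_l$ for nonrandom numbers $a_l$ with $\sum a_l\le1$. The map $x^*\mapsto z$ is bi-Lipschitz. Its Jacobian determinant is $(1-\prod_lc_l)/(1-4^{-d})\ge\frac58$, where the $c_l\le\frac38$ are the slopes of $G$.

So, for every $\omega$, the density of $z$ with respect to the standard Gaussian measure is at most $2\exp(\sum a_l|z_l|)$. By convexity, this bound has Gaussian integral less than $7$. By Lemma 4.1, a method with $n+1\le(1-\delta)K$ reaches accuracy $R^{-K}$ with probability at most

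$$7\cdot2^{-K}+\mathbb P(\Omega_K^c).\tag{4.2}$$

Take $K=\lfloor N/\log_2R\rfloor$ and $m=\lceil N/d\rceil$. Each $\bar\varphi_j$ with $j<K$ involves at most $m$ levels.

For (i), choose $\delta=\frac12$ and $\beta=1/(32m)$. Then $\Omega_K$ always holds, and $\log R\le C\log(2+N/d)$. For $N\ge N_0$, the bound (4.2) is below $\frac12$. So some $G$ defeats the method.

For (ii), choose $\beta=(1024\,m\ln N)^{-1/2}$. By (4.1), $I_j$ lies within $3\ell_j$ of $x_j^*$. That neighborhood is covered by seven cells of the grid $\ell_j\mathbb Z$, which are independent of $\omega$. On each cell, $\bar\varphi_j'$ is a sum of at most $m$ independent centered variables bounded by $\beta$. Hoeffding's inequality gives

$$\mathbb P(\Omega_K^c)\le14K\exp\big(-1/(512m\beta^2)\big)\le14/N .$$

Thus (4.2) tends to $0$. Since $\log_2R=\frac12\log_2(N/d)+O(\log\log N)$ and $\delta$ is arbitrary, (ii) follows. $\square$

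**Theorem 4.3.** *Let $\alpha\ge0$, and define $\mathcal K$ on $\ell^2$ by $\mathcal Ke_l=l^{-\alpha}e_{l+1}$. Consider the equations $x=\mathcal K\mathcal N(x)+y$, where $\mathcal N:\ell^2\to\ell^2$ has Lipschitz constant at most $\frac12$.*

*(i) If $\alpha>\frac12$, there is a centered Gaussian measure $\gamma$ with the following property. For every $\mathcal N$ and $\gamma$-almost every $y$, the method of Theorem 3.2(ii) almost surely has error at most $(n!)^{-1/2+o(1)}$ after $n$ stages.*

*(ii) For every $\alpha\ge0$, $\delta\in(0,1)$, every method and every Borel probability measure on $\ell^2$, there are $\mathcal N$ and $c>0$ with the following property. For almost every $y$, almost surely, the error after $n$ stages is at least $c^n(n!)^{-\alpha/(1-\delta)}$ for all large $n$.*

*In particular, no method guarantees the rate in (i) when $\alpha<\frac12$, and none guarantees superlinear convergence when $\alpha=0$.*

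**Proof.** (i) The operator $\mathcal K$ is injective and Hilbert–Schmidt. Let $\gamma$ have covariance $\mathcal K\mathcal K^*$. Then $H$ is the range of $\mathcal K$, with $|\mathcal Kv|=\|v\|$, and (**G**) holds with $q=M=\frac12$. Apply Theorem 3.2(ii).

(ii) Use the construction with $d=\infty$, $s_l=l^{-\alpha}$ and $\beta=\frac1{32}$. Then $G=\mathcal K\mathcal N$ with $\mathcal N(x)_l=x_l/4+g_l(x_l)$, and every $\Omega_K$ holds. For $K=\lceil(n+1)/(1-\delta)\rceil$, Stirling's formula gives

$$\ell_K=R^{-K}((K-1)!)^{-\alpha}\ge c^n(n!)^{-\alpha/(1-\delta)}.$$

By Lemma 4.1 and the Borel–Cantelli lemma, for each $y$ the error almost surely exceeds $\ell_K$ for all large $n$. Fubini's theorem yields one $\omega$ that works for almost every $y$. $\square$

## 5. An example

We take the type of boundary value problem treated in [1], but allow a nonsmooth and nonlocal nonlinearity.

**Example 5.1.** Let $\mathbf X$ be the space of continuous functions on $[0,1]$ that vanish at the endpoints, with the maximum norm. Let $\gamma$ be the law of the Brownian bridge. Then $H=H_0^1(0,1)$ with $|v|^2=\int v'^2$, and $\mathbb E\|\xi\|^2=\pi^2/12$. Consider

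$$x(t)=\int_0^1g(t,s)\,\mathcal N(x)(s)\,ds+y(t).$$

Here $g$ is the Dirichlet Green's function of $d^2/dt^2$, and $\mathcal N:\mathbf X\to L^\infty(0,1)$ is any map with Lipschitz constant $\Lambda<8$.

Since $\max_t\int|g(t,s)|\,ds=\frac18$ and $\iint|g|=\frac1{12}$, conditions (**G**) hold with $q=\Lambda/8$ and $M=\Lambda/\sqrt{12}$. By (2.1), $h^2<6$. Theorems 3.1 and 3.2(ii) therefore apply for almost every Brownian bridge $y$.

If $\mathcal N(x)(s)=\theta(x(s))$ for a Lipschitz function $\theta$, then

$$(J_\sigma(x)w)(t)=\int_0^1g(t,s)\,\mathbb E\big[\theta'(\rho x(s)+\sigma\xi(s))\big]\,w(s)\,ds .$$

So Algorithm 1 needs only a one-dimensional Gaussian average of $\theta'$.

Let $\Pi$ be piecewise linear interpolation on any mesh. It is an orthogonal projection in $H$ and has norm one in $\mathbf X$. Replace $G$ by $\Pi G$ on the range of $\Pi$, and $\gamma$ by the law of $\Pi\xi$. None of $q$, $M$, $|G(0)|$, $\mathbb E\|\xi\|^2$ increases. Hence the estimates of Theorem 3.1 and (3.2) are uniform over all meshes.

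## 6. Conclusions

For contractions that are Lipschitz into the Cameron–Martin space of a Gaussian measure, superlinear convergence at a factorial rate requires no regularity of the derivative. It holds for almost every right-hand side, with bounds independent of the dimension, and it extends to the center-Lipschitz criterion $2\mathcal L_0a<1$. The governing quantity is the Hilbert–Schmidt size of the first derivative of the nonlinear part.

Our cost model counts evaluations in exact arithmetic. Two questions remain open. One is whether the factor $\log^2N$ in Theorem 4.2(i) can be removed. The other is whether the same dependence on $d$ is attainable when the right-hand side, rather than the solution, is Gaussian.
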